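# Testing for sufficient follow-up by comparing covariate categories

Claude

*Autonomous unpublished manuscript*

## Abstract

Follow-up in a cure study is called practically sufficient if, in every category of a covariate, an uncured subject has probability less than $\epsilon$ of experiencing the event after the study ends. Existing tests restrict the tail of the survival distribution and treat each category as a further hurdle. We ask whether the comparison between categories can itself certify sufficient follow-up.

For continuous event times, a common end of follow-up and $\epsilon\le1/16$, we construct a test with no assumption on the shape or support of the baseline distribution. It has finite-sample level $\alpha$ under arbitrary independent censoring, provided that the likelihood ratios between categories satisfy a monotonicity and convexity condition. The Cox, proportional odds and probit models all satisfy this condition.

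Against Cox alternatives the test is optimal up to a constant factor in sample size, at each parameter value. This assumes bounded hazard ratios, comparable category sizes, uncured fractions away from zero and one, and a fixed fraction of subjects at risk at the end. With two categories, hazard ratio $\theta>1$ and a true late-event probability of at most $\epsilon/2$, the required sample size has order $\epsilon^{-\theta}$ for $\theta<2$, $\epsilon^{-2}/\log(1/\epsilon)$ for $\theta=2$, and $\epsilon^{-2}$ for $\theta>2$. The results are theoretical, and the constants of the test are large.

## 1 Introduction

Mixture cure models describe populations in which some subjects never experience the event of interest. The plateau of the Kaplan–Meier curve estimates the cure fraction only if follow-up is long enough for almost all uncured subjects to experience the event (Maller and Zhou, 1992). This is a statement about a period in which nothing is observed, so any test of it rests on some further assumption.

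The tests of Maller and Zhou (1994), Shen (2000) and Maller et al. (2021) use the largest censored and uncensored times. Xie et al. (2023) extrapolate by extreme value theory. Selukar and Othus (2023) and Silva-Resende et al. (2026) assess follow-up with parametric models. Yuen and Musta (2024) introduced the practical notion of sufficiency used here. Their test assumes a non-increasing density in the tail and a known time $\tau$ after which events are negligible. Yuen, Musta and Van Keilegom (2025) extended it to categorical covariates, by testing either every category or one selected category. In both procedures, the evidence that a category has sufficient follow-up comes from that category alone.

Such a test usually precedes the fitting of a regression model, most often the Cox cure model (Kuk and Chen, 1992; Sy and Taylor, 2000), and that model links the categories. Yuen et al. (2025) mention semiparametric assumptions as a possible remedy for small subsamples. We ask a different question: *can the link between categories replace the assumptions on the tail altogether, and how many subjects does this take?*

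The answer comes from measuring time by the events of a slower category. On this scale, the probabilities that an event of a faster category falls in three suitable consecutive intervals are log-convex when follow-up is insufficient. This holds for a nonparametric class of links. For a Cox link with a nonzero effect, they are strictly log-concave when follow-up is sufficient. We turn this criterion into a test with finite-sample level, and we prove a matching lower bound at each Cox alternative, under the regularity conditions of Section 4. The required sample size is governed by the most informative pair of categories.

Several ingredients have precedents. The use of regressors to identify proportional hazards mixtures with an unspecified baseline goes back to Elbers and Ridder (1982). For defective durations see Abbring (2002), and for the identifiability of cure models see Li et al. (2001) and Hanin and Huang (2014). We claim no novelty for identification itself. The change of rate at exponent two is familiar from endpoint estimation (Woodroofe, 1972; Hall, 1982; Smith, 1985). There the exponent describes the shape of a density, whereas here it is a hazard ratio and the density is arbitrary. Our treatment of censoring is a randomized form of the redistribution idea of Efron (1967). To our knowledge, the criterion, the test and the sample size characterization are new.

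Section 2 describes the model and Section 3 the test. Section 4 states its properties, and Section 5 works out the resulting sample sizes. Section 6 discusses limitations. All proofs are in Appendix A.

## 2 Model description

Let $X$ take values in a set $\mathcal X$ of $d\ge2$ categories. Given $X=x$, the event time $T\in(0,\infty]$ has distribution
$$
F(t|x)=p(x)\{1-S_u(t|x)\},
$$
where $p(x)\in(0,1]$ is the probability of being uncured and $S_u(\cdot|x)$ is a proper survival function. We observe $Y=\min(T,C)$ and $\Delta=\mathbb 1\{T\le C\}$, where the censoring time satisfies $C\le\tau_G$. The end of follow-up $\tau_G$ is known and common to all categories. We condition on the covariates, so the data are independent i.i.d. subsamples of sizes $n_x$, with $n=\sum_xn_x$.

Write $s_x=S_u(\tau_G|x)$ and $s_*=\max_xs_x$. Throughout, $0<\epsilon\le1/16$. Following Yuen et al. (2025), we test
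$$
H_0:\ s_*\ge\epsilon\qquad\text{versus}\qquad H_1:\ s_*<\epsilon .
$$

We say that $y$ is *faster* than $x$, and write $x\preceq y$, if
$$
S_u(t|y)=\int_0^{S_u(t|x)}e^{g(\log v)}\,dv\qquad\text{for all }t\ge0, \tag{1}
$$
for some non-decreasing convex function $g:(-\infty,0)\to\mathbb R$. Thus the log-likelihood ratio of $y$ to $x$ is a non-decreasing convex function of $\log S_u(t|x)$. The right side of (1) is a convex function of $S_u(t|x)$ that fixes $0$ and $1$. Hence $x\preceq y$ implies $s_y\le s_x$.

**Remark 1.** Any two categories are comparable in each of the following models, whatever the baseline $A$.

* In the Cox model $S_u(t|x)=e^{-\theta_xA(t)}$, put $\theta=\theta_y/\theta_x\ge1$. Then $g(v)=\log\theta+(\theta-1)v$.
* In the odds-rate model $S_u(t|x)=\{1+\kappa\theta_xA(t)\}^{-1/\kappa}$ with $\kappa>0$ (Dabrowska and Doksum, 1988), we have $g(v)=\log\theta-(1+1/\kappa)\log\{\theta-(\theta-1)e^{\kappa v}\}$. The case $\kappa=1$ is proportional odds.
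* In the probit model $S_u(t|x)=\Phi(-A(t)-\mu_x)$, put $\mu=\mu_y-\mu_x\ge0$. Then $g(v)=\mu\Phi^{-1}(e^v)-\mu^2/2$, which is convex because $\log\Phi$ is concave and increasing.

## 3 Testing procedure

### Main idea of the test

Suppose that the survival functions $S_u(\cdot|x)$ are continuous and that $s_x<1$. Define the *clock* of category $x$ by
$$
z_x(t)=\epsilon+(1-\epsilon)\left\{1-\frac{F(t|x)}{F(\tau_G|x)}\right\},\qquad 0\le t\le\tau_G .
$$
The clock is estimable, and it would equal $S_u(t|x)$ if $s_x$ were exactly $\epsilon$. In general,
$$
S_u(t|x)=\frac{1-s_x}{1-\epsilon}\,\{z_x(t)+h\},\qquad h=\frac{s_x-\epsilon}{1-s_x}. \tag{2}
$$
So follow-up in category $x$ is sufficient exactly when $h<0$.

Given $T\le\tau_G$, the reading $z_x(T)$ is uniform on $(\epsilon,1)$ for a subject of category $x$. For a subject of a faster category $y$, equations (1) and (2) show that it has a density of the form
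$$
\varphi(z)\propto\exp\big[g\{\log(z+h)+\text{const}\}\big],\qquad \epsilon<z<1. \tag{3}
$$
For $\epsilon\le r\le1/8$, let $b_-$, $b_0$ and $b_+$ be the integrals of $\varphi$ over $[r,2r]$, $[2r,4r]$ and $[4r,8r]$.

**Proposition 1.** *Let $x\preceq y$, with $S_u(\cdot|x)$ continuous and $s_x<1$.*

*(i) If $s_x\ge\epsilon$, then $b_0^2\le b_-b_+$.*

*(ii) If $s_x<\epsilon$ and $S_u(\cdot|y)=S_u(\cdot|x)^\theta$ with $\theta>1$, then*
$$
b_0^2-b_-b_+\ \ge\ \tfrac38\min(\theta-1,1)\,(\epsilon-s_x)\,r^{2\theta-1}.
$$

The criterion $b_0^2>b_-b_+$ involves neither $g$ nor the cure fractions. The test estimates it at a range of scales $r$ and pools the evidence. Fix $\alpha\in(0,1)$ and put $L=\log(12d^2/\alpha)$.

**Step 1: removing the censoring.** In each category, count the subjects with $Y=\tau_G$ among the first $\lfloor n_x/2\rfloor$. Let $k_x$ be half this count, rounded down. Read the remaining subjects in order and perform $k_x$ consecutive *runs*.

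A run starts with $t=0$ and skips subjects with $Y\le t$. At a subject with $Y>t$ it acts as follows.

* If $\Delta=1$, it records the event time $Y$ and stops.
* If $\Delta=0$ and $Y=\tau_G$, it stops without an event.
* Otherwise it sets $t=Y$ and continues.

If some category runs out of subjects, the procedure ends without clearing any category or rejecting $H_0$. Otherwise let $T_{x1},\dots,T_{xm_x}$ be the recorded event times, in order of recording.

**Step 2: direction.** For $x\ne y$, put $m=\min(m_x,m_y)$. Let $D(x,y)$ be the event
$$
\#\{i\le m:T_{yi}<T_{xi}\}>m/2+\sqrt{mL/2}.
$$

**Step 3: curvature.** Put $J=\lfloor\log_{16}(1/\epsilon)\rfloor$. For $j=0,\dots,J-1$, define
$$
r_j=16^j\epsilon,\qquad \nu_j=\min(j+1,J-j),\qquad \eta_j=\left\{\frac{20(L+\nu_j)}{m_xr_j}\right\}^{1/2}.
$$
Estimate the clock by $\hat z_x(t)=\epsilon+(1-\epsilon)\#\{i:T_{xi}>t\}/m_x$. The $j$th *window* consists of three adjacent half-open bins, with end points
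$$
(1-\eta_j)r_j,\quad(2+\eta_j)r_j,\quad(4-\eta_j)r_j,\quad(8+\eta_j)r_j .
$$
The windows are disjoint when $\max_j\eta_j\le1/4$.

Let $M_j$ be the number of readings $\hat z_x(T_{yi})$ in window $j$. Group these readings, in order of recording, into $N_j=\lfloor M_j/2\rfloor$ disjoint pairs. A pair scores $2$ if both readings lie in the middle bin, $-1$ if they lie in different outer bins, and $0$ otherwise. With $U_j$ the total score in window $j$, set
$$
U=\sum_j\frac{U_j}{r_j},\qquad V=\sum_j\frac{N_j}{r_j^2}.
$$
Let $K(x,y)$ be the event that $m_x>0$, $\max_j\eta_j\le1/4$ and $U>3\sqrt{LV/2}$.

**Step 4: decision.** A category $x$ is *directly cleared* if $D(x,y)$ and $K(x,y)$ both occur for some $y$. A category $y$ is *cleared* if it is directly cleared, or if $D(x,y)$ occurs for some directly cleared $x$. We reject $H_0$ if every category is cleared.

The procedure uses no bandwidth, no horizon $\tau$ and no estimate of a hazard ratio. It is unchanged by increasing transformations of time.

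## 4 Finite-sample and asymptotic properties

We use the following assumptions, in which $\bar\theta>1$ and $c_0>0$ are constants.

**(A1)** Each $S_u(\cdot|x)$ is continuous with $S_u(0|x)=1$, and $T$ and $C$ are independent given $X$.

**(A2)** For all $x,y\in\mathcal X$, either $x\preceq y$ or $y\preceq x$.

**(A3)** There is a category $x_0$ such that $S_u(\cdot|x)=S_u(\cdot|x_0)^{\theta_x}$ with $1\le\theta_x\le\bar\theta$, for all $x$.

**(A4)** For all $x$, we have $n_x\ge c_0n$, $\ c_0\le p(x)\le1-\epsilon$ and $\mathbb P(Y=\tau_G|X=x)\ge c_0$.

Assumption (A3) is the Cox model, with hazard ratios measured against the slowest category, and it implies (A2). The last part of (A4) requires an atom of the censoring distribution at $\tau_G$, as in Yuen et al. (2025). The level of the test needs only (A1) and (A2).

**Theorem 1.** *Under (A1) and (A2), for all sample sizes and all censoring distributions,*
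$$
\mathbb P(\text{some category with }s_x\ge\epsilon\text{ is cleared})\le\alpha .
$$
*In particular, the test has level $\alpha$ for $H_0$.*

For a Cox alternative, define
$$
w(\theta,\epsilon)=(\theta-1)^2\int_\epsilon^1v^{\theta-3}\,dv,\qquad
\mathcal I=n(\epsilon-s_*)^2\max_x w(\theta_x,\epsilon).
$$

**Theorem 2.** *For every $\beta<1$ there is a constant $C^*=C^*(\alpha,\beta,d,c_0,\bar\theta)$ with the following property. If (A1), (A3) and (A4) hold, $s_*<\epsilon$ and $\mathcal I\ge C^*$, then the test rejects $H_0$ with probability at least $\beta$.*

The constant does not depend on $\epsilon$, $s_*$ or the baseline, and the hazard ratios may be arbitrarily close to one. The next result shows that $\mathcal I$ is the right quantity. Write
$$
\mathrm{kl}(\alpha,\beta)=\alpha\log\frac\alpha\beta+(1-\alpha)\log\frac{1-\alpha}{1-\beta}.
$$

**Theorem 3.** *Fix a parameter value satisfying (A1) and (A3), with $s_*<\epsilon$ and $p(x)\le1-\epsilon$ for all $x$. Consider any test that has level $\alpha$ over the Cox models in $H_0$ with the same hazard ratios and the same censoring distributions. If its power at the fixed parameter value is $\beta\ge\alpha$, then*
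$$
\mathrm{kl}(\alpha,\beta)\le2.2\,(\epsilon-s_*)^2\sum_xn_x\,p(x)\,\theta_x\,w(\theta_x,\epsilon)\le2.2\,\bar\theta\,\mathcal I .
$$

Theorems 1–3 immediately give the following characterization.

**Corollary 1.** *Fix $\alpha,d,c_0$ and $\bar\theta$. Consider a sequence of alternatives satisfying (A1), (A3) and (A4), along which $\epsilon$ and all other parameters may vary.*

*(i) If $\mathcal I\to0$, every test of level $\alpha$ in the Cox model has limiting power at most $\alpha$.*

*(ii) Some test of level $\alpha$ in the Cox model has power tending to one if and only if $\mathcal I\to\infty$. In that case the test of Section 3 does.*

Theorem 3 allows the competing test to know the hazard ratios and the censoring distributions, and to be valid only in the Cox model. Not knowing these quantities, and requiring validity under all of (A2), therefore cost at most a constant factor in sample size.

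**Remark 2.** Suppose in addition that $S_u(\cdot|x_0)$ has a non-increasing density that is positive at $\tau_G$. Then the null distribution used to prove Theorem 3 can be given non-increasing densities in all categories. So the lower bound persists under monotone densities, unless one also bounds how far the tail extends.

## 5 Required sample sizes

Assume (A1), (A3) and (A4) throughout this section. First fix the hazard ratios, let $\theta$ be the smallest one that exceeds $1$, and let $\epsilon\to0$ with $s_*\le\epsilon/2$. Evaluating $w$ gives the following orders.

| Hazard ratio | Sample size needed | Smallest certifiable $\epsilon$ |
|---|---|---|
| $1<\theta<2$ | $\epsilon^{-\theta}$ | $n^{-1/\theta}$ |
| $\theta=2$ | $\epsilon^{-2}/\log(1/\epsilon)$ | $(n\log n)^{-1/2}$ |
| $\theta>2$ | $\epsilon^{-2}$ | $n^{-1/2}$ |

If all hazard ratios equal one, Theorem 3 shows that no test has power above its level, however much the cure fractions differ.

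A weak covariate effect can thus be more useful than a strong one. Under a strong effect, the faster category has almost no events at the end of follow-up, where a missing tail is most visible. As $\epsilon\to0$, the best order is attained at $\theta=1+2/\log(1/\epsilon)$, and the required sample size is then of order $\epsilon^{-1}\log^2(1/\epsilon)$.

Next fix $\epsilon$ and hazard ratios that are not all equal. The test is then consistent whenever $\sqrt n(\epsilon-s_*)\to\infty$, and in particular against every fixed alternative. The density-based tests have no such property. They certify category $x$ through the inequality
$$
f(\tau_G|x)<\frac{\epsilon F(\tau_G|x)}{\tau-\tau_G},
$$
where $f$ is the derivative of $F$. Take exponential event times, $\epsilon=0.01$, and $\tau$ equal to the 99.99% quantile, as in the simulations of Yuen et al. (2025). The inequality becomes $s_x\log(10^4s_x)<0.01(1-s_x)$. It fails for all $s_x\in[0.003,0.01)$, although follow-up is then sufficient. On the other hand, the density-based tests need no covariate effect, so neither approach contains the other.

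The lower bound is also usable numerically. Take two categories, $\theta=1.5$, $\epsilon=0.01$ and $s_*=0.001$. By Theorem 3, power 80% at level 5% requires an expected number of more than 1100 uncured subjects in the faster category, for any test covered by that theorem.

## 6 Discussion

Under (A1) and (A2), comparing categories can certify sufficient follow-up with no assumption on the shape of the baseline. Under (A3) and (A4), the single quantity $\mathcal I$ determines when this is possible.

The test was designed to make this characterization provable, and its constants are too large for a study of ordinary size. With $d=2$, $\alpha=0.05$ and $\epsilon=0.01$, the requirement $\eta_0\le1/4$ alone asks for about $2.5\times10^5$ recorded events. We report no simulations or data analysis. A Kaplan–Meier version of the criterion in Proposition 1 would be the natural practical implementation, but we have not studied its calibration.

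Assumption (A2) is substantive, and it can fail when the hazard ratio moves away from one over time. Optimality is claimed only for Cox alternatives. If the categories have different ends of follow-up, the test remains valid when applied at the earliest one, but it need not be optimal. The optimal sample size without an atom at $\tau_G$ remains open.

## Appendix A. Technical lemmas and proofs

We use two standard inequalities for independent variables $W_i$.

* *Hoeffding.* If $W_i$ lies in an interval of length $l_i$, then $\sum_iW_i$ exceeds its mean by more than $t$ with probability at most $\exp(-2t^2/\sum_il_i^2)$.
* *Bernstein.* If $W_1,\dots,W_m\in[0,1]$ have variance at most $v$, then their average differs from its mean by $t$ or more with probability at most $2\exp\{-mt^2/(2v+2t/3)\}$.

### Proof of Proposition 1

For (i), we have $h\ge0$, so $(2z+h)^2\le(z+h)(4z+h)$. Since $g$ is non-decreasing and convex, (3) gives $\varphi(2z)^2\le\varphi(z)\varphi(4z)$. By the Cauchy–Schwarz inequality,
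$$
b_0^2=4\left(\int_r^{2r}\varphi(2z)\,dz\right)^2\le\int_r^{2r}\varphi(z)\,dz\cdot4\int_r^{2r}\varphi(4z)\,dz=b_-b_+ .
$$

For (ii), we have $h<0$ and $\epsilon-s_x\le|h|\le\epsilon$. The density is
$$
\varphi(z)=c_\varphi(z+h)^{\theta-1},\qquad c_\varphi=\frac{\theta}{(1+h)^\theta(1-s_x^\theta)}\in\big[1,\ \theta(16/15)^{\theta+1}\big]. \tag{4}
$$
Put $\delta=|h|/r\le1$. For $v,v'\in[1,2]$, define $P=(2v-\delta)(2v'-\delta)$ and $R=(v-\delta)(4v'-\delta)$. Then
$$
b_0^2-b_-b_+=4c_\varphi^2r^{2\theta}\int_1^2\!\!\int_1^2\big(P^{\theta-1}-R^{\theta-1}\big)\,dv\,dv'.
$$
Here $1\le P\le16$, $R\ge0$ and $P-R=\delta(2v'-v)\ge0$. Since $1-t^{\theta-1}\ge\min(\theta-1,1)(1-t)$ on $[0,1]$, the integrand is at least $\min(\theta-1,1)\,\delta(2v'-v)/16$. The integral of $2v'-v$ is $3/2$, and the bound follows. ∎

### The reconstructed samples

For the analysis, extend each subsample to an infinite i.i.d. sequence, so that Step 1 never runs out of subjects. The actual procedure either agrees with this extended procedure or clears nothing.

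**Lemma 1.** *Assume (A1). Given the $k_x$, the runs of the extended procedure are independent, and a run in category $x$ records an event with probability $F(\tau_G|x)$. Given also the $m_x$, the times $T_{xi}$ are independent, with distribution function $F(\cdot|x)/F(\tau_G|x)$ on $[0,\tau_G]$.*

*Proof.* If $\mathbb P(Y=\tau_G|X=x)=0$, then $k_x=0$ and there is nothing to prove. Otherwise each run stops almost surely, at the latest at the next subject with $Y=\tau_G$. Successive runs are i.i.d., because each ends at a stopping time of an i.i.d. sequence. They are also independent of $k_x$.

Within a run, let $T^{(i)}$ be the latent event time of the $i$th subject that is not skipped. Keep this sequence constant once the run has stopped. Since $T>0$ and $T$ is independent of $C$, the variable $T^{(1)}$ has law $F(\cdot|x)$.

Suppose that the $i$th such subject is censored at $t<\tau_G$. Given the observations so far, $T^{(i)}$ then has the law of $T$ given $T>t$. The next subject used is conditioned on $T>t$ and $C>t$, so by independence $T^{(i+1)}$ has that same conditional law. Hence every $T^{(i)}$ has law $F(\cdot|x)$, and so does the eventual value of the sequence. The run records this value exactly when it is at most $\tau_G$. ∎

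From now on we condition on the $m_x$. For a pair $x\preceq y$ with $m_x>0$, define
$$
\Gamma(v)=\epsilon+(1-\epsilon)\,\#\{i:z_x(T_{xi})<v\}/m_x .
$$
This function is non-decreasing. Ties between clock readings have probability zero, so $\hat z_x(T_{yi})=\Gamma(z_x(T_{yi}))$ almost surely.

**Lemma 2.** *Let $a\ge1$ and $a\max_j\eta_j\le1/4$. For each $j$, choose at most four non-random points in $[\epsilon,9r_j]$. With probability at least $1-10e^{-a^2L}$, we have $|\Gamma(v)-v|<a\eta_jr_j$ for every $j$ and every point $v$ chosen for $j$.*

*Proof.* The variable $\Gamma(v)-\epsilon$ is an average of $m_x$ independent variables in $[0,1]$, with mean $v-\epsilon$ and variance at most $v$. By Bernstein's inequality, one point fails with probability at most
$$
2\exp(-a^2m_x\eta_j^2r_j/20)=2e^{-a^2(L+\nu_j)}.
$$
Finally, $8\sum_je^{-\nu_j}\le16/(e-1)<10$. ∎

Given the sample of category $x$, let $\tilde b_{j-},\tilde b_{j0},\tilde b_{j+}$ be the probabilities that $\hat z_x(T_{y1})$ falls in the three bins of window $j$. Let $\tilde b_j$ be their sum. Condition further on which readings fall in which window. The pair scores are then independent and lie in $[-1,2]$, and those in window $j$ have mean
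$$
\mu_j=2\big(\tilde b_{j0}^2-\tilde b_{j-}\tilde b_{j+}\big)/\tilde b_j^{\,2}. \tag{5}
$$

### Proof of Theorem 1

Suppose that $y\preceq x$. By (3) with the roles exchanged, the readings $z_y(T_{xi})$ have a non-decreasing density, while the $z_y(T_{yi})$ are uniform. Thus $\mathbb P(T_{yi}<T_{xi})\le1/2$. Hoeffding's inequality gives $\mathbb P\{D(x,y)\}\le e^{-L}$.

Now suppose that $x\preceq y$ and $s_x\ge\epsilon$. We may assume that $m_x,m_y>0$ and $\max_j\eta_j\le1/4$, since otherwise $K(x,y)$ does not occur. Apply Lemma 2 with $a=1$ at the points $r_j,2r_j,4r_j,8r_j$. On the resulting event, monotonicity of $\Gamma$ gives three inclusions:

* true readings in $[r_j,2r_j]$ fall in the lower bin;
* true readings in $[4r_j,8r_j]$ fall in the upper bin;
* the middle bin receives only true readings from $(2r_j,4r_j)$.

Proposition 1(i) at $r=r_j$ therefore gives $\tilde b_{j0}^2\le b_0^2\le b_-b_+\le\tilde b_{j-}\tilde b_{j+}$, so $\mu_j\le0$. By Hoeffding's inequality, $U>3\sqrt{LV/2}$ has conditional probability at most $e^{-L}$. Hence $\mathbb P\{K(x,y)\}\le11e^{-L}$.

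Summing over ordered pairs, none of the events considered above occurs, except with probability at most $12d^2e^{-L}=\alpha$. When none occurs, $D(x,y)$ implies $x\preceq y$ by (A2). A directly cleared category $x$ must then have $s_x<\epsilon$. Any other cleared category $y$ satisfies $s_y\le s_x<\epsilon$ for some such $x$. ∎

### Proof of Theorem 2

It suffices to show that the power tends to one along every sequence satisfying the assumptions with $\mathcal I\to\infty$. Below, $c$ and $C$ are positive constants depending only on $\alpha,d,c_0,\bar\theta$ and on the number $a$ fixed in Part 3.

**Part 1: sample sizes.** Since $\int_\epsilon^1v^{\theta-3}dv\le1/\epsilon$, we have
$$
(\epsilon-s_*)^2w(\theta,\epsilon)\le\epsilon(\theta-1)^2. \tag{6}
$$
Hence $n\epsilon\to\infty$.

Put $\omega_x=\mathbb P(Y=\tau_G|X=x)\ge c_0$. By the law of large numbers, $k_x/(n_x\omega_x)\to1/4$ in probability. The second half of the subsample contains $\{1/2+o_P(1)\}n_x\omega_x$ subjects with $Y=\tau_G$, and each of them ends a run. So, with probability tending to one, no category runs out of subjects.

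Also $F(\tau_G|x)\ge15c_0/16$. By Lemma 1, $cn\le m_x\le n$ for all $x$, with probability tending to one. We condition on such values in the extended procedure. Since $\nu_j/r_j\le1/\epsilon$, we then have $\max_j\eta_j\to0$.

**Part 2: direction.** Consider a pair with $\theta=\theta_y/\theta_x>1$. We claim that $\mathbb P\{D(x,y)\}\to1$ if $n(\theta-1)^2\to\infty$.

Let $Z$ have the density (4), and vary $\theta$ with $h$ fixed. On $(\epsilon,1)$, the function $\log(z+h)$ has derivative at least one. Therefore
$$
\frac{d}{d\theta}\,\mathbb EZ=\operatorname{Cov}\{Z,\log(Z+h)\}\ge\operatorname{Var}Z\ge c,
$$
where the last step holds because the density of $Z$ is bounded by $C$. At $\theta=1$, $Z$ is uniform. It follows that
$$
\mathbb P(T_{yi}<T_{xi})=\frac{\mathbb EZ-\epsilon}{1-\epsilon}\ge\frac12+c(\theta-1).
$$
The claim follows from Chebyshev's inequality.

**Part 3: curvature.** For a pair as in Part 2, we claim that $\mathbb P\{K(x,y)\}\to1$ if $n(\epsilon-s_x)^2w(\theta,\epsilon)\to\infty$.

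Put $B=\sum_jr_j^{\theta-2}$. Since $r_{J-1}\in(1/256,1/16]$, we have $B\ge c$ and $\int_\epsilon^1v^{\theta-3}dv\le CB$. Hence
$$
(\theta-1)(\epsilon-s_x)\sqrt{nB}\to\infty\qquad\text{and}\qquad n\epsilon^2B\to\infty. \tag{7}
$$

Fix $a\ge1$ and put $\zeta_j=(a+1)\eta_j$, which is eventually at most $1/4$ for all $j$. Apply Lemma 2 at the points
$$
(1-\zeta_j)r_j,\quad(2+\zeta_j)r_j,\quad(4-\zeta_j)r_j,\quad(8+\zeta_j)r_j,
$$
omitting the first when $j=0$. Condition on a sample of category $x$ in the resulting event. Then:

* the lower bin receives only true readings from $[(1-\zeta_j)r_j,(2+\zeta_j)r_j]$;
* the upper bin receives only true readings from $[(4-\zeta_j)r_j,(8+\zeta_j)r_j]$;
* the middle bin receives all true readings in $[(2+\zeta_j)r_j,(4-\zeta_j)r_j]$.

By (4), $\varphi\le Cr_j^{\theta-1}$ on $(\epsilon,9r_j]$, and $\varphi\ge r_j^{\theta-1}$ on $[2r_j,4r_j]$. With $b_-,b_0,b_+$ evaluated at $r_j$, it follows that
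$$
cr_j^\theta\le\tilde b_j\le Cr_j^\theta,\qquad \tilde b_{j0}\ge b_0-C\zeta_jr_j^\theta,\qquad \tilde b_{j\pm}\le b_\pm+C\zeta_jr_j^\theta .
$$
Proposition 1(ii) and (5) now give
$$
\mu_j\ge c(\theta-1)(\epsilon-s_x)/r_j-C\zeta_j. \tag{8}
$$

We next determine the order of $V$. The variable $V'=\sum_jM_j/r_j^2$ is a sum of $m_y$ i.i.d. terms in $[0,\epsilon^{-2}]$. Its mean lies between $cnB$ and $CnB$, and its variance is at most $\epsilon^{-2}\mathbb EV'$. Moreover $|V-V'/2|\le\epsilon^{-2}$. By (7), with probability tending to one,
$$
cnB\le V\le CnB. \tag{9}
$$

The error in the clock contributes the term $\sum_jN_j\zeta_j/r_j$. Its expectation satisfies
$$
\mathbb E\sum_j\frac{N_j\zeta_j}{r_j}\le C\sqrt n\sum_jr_j^{\theta-3/2}\sqrt{\nu_j}\le C\sqrt{nB}. \tag{10}
$$
To verify the last inequality, distinguish two cases.

* If $\theta\ge7/4$, use $r_j\le16^{-(J-j)}$ and $\nu_j\le J-j$. The sum is at most $\sum_{i\ge1}2^{-i}\sqrt i\le C\sqrt B$.
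* If $\theta<7/4$, use $r_j^{\theta-3/2}\le r_j^{\theta/2-1}$ and $\nu_j\le j+1$. The sum is at most $\epsilon^{\theta/2-1}\sum_{j\ge0}16^{-j/8}\sqrt{j+1}\le C\sqrt B$, because $B\ge\epsilon^{\theta-2}$.

Given the window memberships, $U$ has mean $\sum_jN_j\mu_j/r_j$ and variance at most $9V/4$. Combining (8)–(10), we obtain
$$
U\ge c(\theta-1)(\epsilon-s_x)\,nB-O_P(\sqrt{nB}).
$$
The threshold $3\sqrt{LV/2}$ is $O_P(\sqrt{nB})$. By (7), therefore, $\liminf\mathbb P\{K(x,y)\}\ge1-10e^{-a^2L}$. Letting $a\to\infty$ proves the claim.

**Part 4: all categories.** Let $y$ maximize $w(\theta_y,\epsilon)$. By (6), $n(\theta_y-1)^2\to\infty$.

Consider first a category $x$ with $\theta_x\le(1+\theta_y)/2$. The ratio $\theta=\theta_y/\theta_x$ satisfies
$$
\frac{\theta_y-1}{2\bar\theta}\le\theta-1\le\theta_y-1 .
$$
The integral in the definition of $w$ decreases in $\theta$, so $w(\theta,\epsilon)\ge c\,w(\theta_y,\epsilon)$. Also $s_x\le s_*$. By Parts 2 and 3, $x$ is directly cleared with probability tending to one. This applies in particular to $x_0$.

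Every remaining category $x$ has $n(\theta_x-1)^2\ge n(\theta_y-1)^2/4\to\infty$. By Part 2, $D(x_0,x)$ occurs with probability tending to one, so $x$ is cleared as well. Since $d$ is fixed, the theorem follows. ∎

### Proof of Theorem 3

Note that $s_{x_0}=s_*$. We construct a null distribution as follows. Let $S'$ equal the clock $z_{x_0}$ on $[0,\tau_G]$, and extend it to a continuous proper survival function. Set
$$
S_u'(\cdot|x)=(S')^{\theta_x},\qquad p'(x)=p(x)\,\frac{1-s_*^{\theta_x}}{1-\epsilon^{\theta_x}}\le\frac{p(x)}{1-\epsilon}\le1,
$$
and keep the censoring distributions. This is a Cox model with the same hazard ratios, and it belongs to $H_0$ because $S'(\tau_G)=\epsilon$. In the situation of Remark 2, extend $S'$ linearly, with its slope at $\tau_G$, until it reaches zero. Then $S'$ and all the powers $(S')^{\theta_x}$ are convex.

Fix $x$ and write $\theta=\theta_x$. The probability of $\{T\le\tau_G\}$ is the same under both distributions, and it is at most $p(x)$. On this event, the likelihood ratio depends only on $z_{x_0}(T)$. This reading has the density $\varphi$ of (4) under the alternative, with $|h|=(\epsilon-s_*)/(1-s_*)$. Under the null it has density $\varphi_0(z)=\theta z^{\theta-1}/(1-\epsilon^\theta)$. Censoring cannot increase the Kullback–Leibler divergence. So one subject contributes at most $p(x)\,\mathrm{KL}(\varphi_0\|\varphi)$.

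Write $\varphi\propto\varphi_0e^{-W}$, where $W(z)=-(\theta-1)\log(1-|h|/z)\ge0$. With $\mathbb E_0$ denoting expectation under $\varphi_0$,
$$
\mathrm{KL}(\varphi_0\|\varphi)=\mathbb E_0W+\log\mathbb E_0e^{-W}\le\mathbb E_0\big(W+e^{-W}-1\big)\le\tfrac12\mathbb E_0W^2 .
$$
The function $q(v)=-\log(1-v)/v$ is increasing on $(0,1)$, and $|h|\le\epsilon$. Hence $W(z)\le(\theta-1)|h|\,q(\epsilon/z)/z$.

Now $z^{\theta-1}$ is non-decreasing in $z$, while $q^2(\epsilon/z)$ is decreasing. These two functions therefore have non-positive covariance under the probability density $\epsilon z^{-2}/(1-\epsilon)$ on $(\epsilon,1)$. This gives
$$
\int_\epsilon^1z^{\theta-3}q^2(\epsilon/z)\,dz\le\frac1{1-\epsilon}\int_\epsilon^1z^{\theta-3}\,dz\int_0^1q^2(v)\,dv .
$$
Integration by parts shows that $\int_0^1q^2=2\int_0^1q=\pi^2/3$. Using $1-\epsilon^\theta\ge1-\epsilon$ and $|h|\le(\epsilon-s_*)/(1-\epsilon)$, we conclude that
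$$
\mathrm{KL}(\varphi_0\|\varphi)\le\frac{\pi^2}{6(1-\epsilon)^4}\,\theta\,(\epsilon-s_*)^2w(\theta,\epsilon)\le2.2\,\theta\,(\epsilon-s_*)^2w(\theta,\epsilon).
$$

Finally, sum over subjects. If the test rejects with probability $\alpha'\le\alpha$ under the constructed null, the data processing inequality bounds $\mathrm{kl}(\alpha',\beta)$ by this sum. Since $\alpha'\le\alpha\le\beta$, we have $\mathrm{kl}(\alpha,\beta)\le\mathrm{kl}(\alpha',\beta)$, which completes the proof. ∎
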